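\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\len}{\mathsf{len}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\change}{\mathsf{change}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sketch}{\noindent\emph{Proof sketch.} }

\title{Trading Variables for Length in Mental Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Succinct models for Dynamic Epistemic Logic describe accessibility relations by mental programs, which assign and test Boolean variables.
These variables name the worlds, and they are also the only memory of the program.
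We ask how the length of a program depends on their number.

For programs without intersection we determine the trade-off.
For every $k=n^{o(1)}$ we give an explicit relation on $2^n$ worlds whose shortest such program has length $O(n^3)$ with $n+k$ variables, and length $n^{(1\pm o(1))d}$ with $d\le k$ variables fewer, as $d$ grows.
The lower bound is unconditional, holds for every encoding of the worlds, and survives the addition of Kleene star and arbitrary tests.
It follows that turning a loop-free flowchart into a regular program over the same variables can take quasi-polynomial length, even if only the computed relation must be preserved.
For programs with intersection we prove a lower bound of the same kind for an explicit operation on relations, that is, for programs with one uninterpreted atom.
\end{abstract}

\section{Introduction}

Dynamic Epistemic Logic (DEL) describes what a group of agents knows and how this changes when they communicate~\cite{DELbook}.
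It is interpreted on Kripke models, and even a modest card game has too many worlds to list.
One therefore names the worlds by valuations of Boolean variables and stores a short description of each accessibility relation.
Two kinds of description have been proposed for DEL:
\begin{itemize}
\item Symbolic structures~\cite{SymDEL} use a Binary Decision Diagram (BDD) that reads two valuations and says whether they are related.
\item Succinct models~\cite{CS17} use a mental program that rewrites a valuation into a related one.
Without intersection, these are star-free programs of the Dynamic Logic of Propositional Assignments (DL-PA)~\cite{DLPA}.
\end{itemize}

Behnke, Gattinger, Ghosh and Wang~\cite{BGGW} compare the two.
They conjecture that some BDDs have no short mental program, on the grounds that a program has no additional variables for intermediate results.
This points to a basic difference between the representations.
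To a BDD, a variable that is false in all worlds is useless: we can replace it by $\bot$ and the BDD does not grow~\cite{Bryant}.
To a mental program it is a bit of memory.
Such variables appear whenever an announcement rules out an atomic fact.
Here we ask what it costs to drop them.

\begin{example}
Suppose that $h$ is false in all worlds and does not occur in $\rho,\pi_1,\ldots,\pi_4$.
The program
\[
  \bigl((h\leftarrow\top;\pi_1)\cup\pi_2\bigr)\,;\,\rho\,;\,\bigl((h?;h\leftarrow\bot;\pi_3)\cup(\lnot h?;\pi_4)\bigr)
\]
uses $h$ to remember a choice.
Without $h$ we can write $(\pi_1;\rho;\pi_3)\cup(\pi_2;\rho;\pi_4)$, which has two copies of $\rho$.
This does not show that copying is necessary.
Another program might hide the choice in the remaining variables, reach the same worlds by a different route, or use different names for the worlds.
\end{example}

We show that in general none of these tricks helps a program without intersection.
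Our main result, Theorem~\ref{thm:main}, gives an explicit relation on $2^n$ worlds whose shortest intersection-free program over $n+k-d$ variables, under the best encoding of the worlds, has length between
\[
  \Bigl(\frac{n}{Ck\log n}\Bigr)^{d-\log d-11}
  \qquad\text{and}\qquad
  O(n^{d+3}).
\]
Here $C$ is a constant and $1\le d\le k\le n/(C\log n)$.
For small $k$, the missing variables thus cost a factor of about $n$ each.
Table~\ref{tab:overview} shows what this means for the worst case.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
  Representation of size $L$ & Upper bound & Lower bound\\
  \midrule
  BDD for a relation & $L$~\cite{Bryant} & --\\
  Program without $\cap$ for a relation & $L^{O(d)}$: Theorem~\ref{thm:worst} & $L^{\Omega(d)}$: Theorem~\ref{thm:worst}\\
  Program with $\cap$ for an operation & -- & $L^{\Omega(d)}$: Theorem~\ref{thm:scheme}
\end{tabular}
\caption{Worst-case size after dropping $d$ variables, for large $L$ and $32\le d\le L^{1/6}$.}\label{tab:overview}
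\end{table}

The last row concerns operations that take a relation as an argument, like those in~\cite[Table~2]{BGGW}.
There is a reason for this restriction.
With intersection, a superpolynomial lower bound for a single relation would also be a superpolynomial lower bound for Boolean formulas.

Our question goes back to structured programming.
B\"ohm and Jacopini~\cite{BJ} remove jumps with the help of additional variables, and Kozen and Tseng~\cite{KT} show that these are needed for propositional while programs.
Automata can require long regular expressions~\cite{EZ}, and for acyclic automata the cost is quasi-polynomial~\cite{GJ}.
These lower bounds treat instructions as uninterpreted letters.
Ours applies to every regular program that computes the same relation, whatever instructions it executes.
The succinctness of related action languages is studied in~\cite{SNZ}, and the limits of in-place computation in~\cite{InPlace}.
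The lower bounds in~\cite{BC,UN} concern first-order variables, each of which holds a whole element of the domain, whereas ours concern single bits.

The upper bound is the recursion of Savitch~\cite{Savitch}, applied only to the missing bits.
Aaronson and Chen~\cite{AC} use it in this way to trade memory for time when simulating quantum circuits.
Our contribution is the lower bound.
It borrows rectangles from the theory of rectifier networks~\cite{JS}, a girth argument from Margulis~\cite{Margulis}, and the use of separators for regular expressions from~\cite{GH}.
Charging a computation at many nested scales is familiar from time-space lower bounds~\cite{EPA,BBI}.

We end this section with the definitions of programs.
Section~\ref{sec:networks} constructs the relation and proves a combinatorial lower bound.
We apply it to programs without intersection in Section~\ref{sec:plain} and to programs with intersection in Section~\ref{sec:cap}.
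Section~\ref{sec:conclusion} lists open questions.
Logarithms are to base $2$, and all constants hidden by $O$ and $\Omega$ are absolute.

\begin{definition}
A \emph{state} over a finite vocabulary $V$ is a subset of $V$.
\emph{Mental programs} over $V$ are given by
\[
  \pi ::= p\leftarrow\top \mid p\leftarrow\bot \mid \varphi? \mid \pi\cup\pi \mid \pi;\pi \mid \pi\cap\pi
\]
where $p\in V$ and $\varphi$ is a Boolean formula over $V$.
Each program denotes a relation on states.
An assignment sets one variable, $\varphi?$ is the identity on the states satisfying $\varphi$, and the operators are union, composition and intersection.
The \emph{length} of a program is the number of its assignments plus the total length of its tests.
A program without $\cap$ is \emph{plain}.
\end{definition}

We write $\change(U)$ for the composition of the programs $(p\leftarrow\top)\cup(p\leftarrow\bot)$ with $p\in U$.
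Our lower bound for plain programs holds for a much larger class.

\begin{definition}
A \emph{liberal program} over $V$ is built with $\cup$, composition and Kleene star from atoms, where an atom is any set of at most $2^{|V|}$ pairs of states.
Its \emph{size} is the number of occurrences of atoms and stars.
\end{definition}

Every test is an atom, however hard it is to evaluate.
So is every function on states, and so is the converse of every atom.
Hence all DL-PA programs are liberal, and a plain program of length $L$ is a liberal program of size at most $L$.

\begin{definition}
Let $R$ be a relation on a set $W$.
A program $\pi$ \emph{represents} $R$ if there is an injection $\iota$ from $W$ to the states such that, for all $w,w'\in W$, we have $wRw'$ iff $\pi$ relates $\iota(w)$ to $\iota(w')$.
Let $\len_j(R)$ be the least length of a plain program over $j$ variables that represents $R$, and let $\size_j(R)$ be the least size of such a liberal program.
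\end{definition}

The program may pass through states outside the image of $\iota$, and we do not charge for describing that image.
Clearly $\size_j(R)\le\len_j(R)$.

\section{Walks and Networks}\label{sec:networks}

\subsection{A Model with Expanding Walks}

\begin{definition}\label{def:walk}
For $m\ge200$ let $Y_m:=\ZZ/2^{\lfloor m/2\rfloor}\ZZ\times\ZZ/2^{\lceil m/2\rceil}\ZZ$.
Using binary digits we identify $Y_m$ with the set of states over $m$ variables.
Define two permutations of $Y_m$ by
\[
  \alpha(u,v):=(u+v,\;v) \qquad\qquad \beta(u,v):=(u,\;v+4u+1).
\]
Let $\gamma_i$ be $\alpha$ for odd $i$ and $\beta$ for even $i$, and let $T$ be the largest power of two with $T\le m/100$.
A \emph{walk} consists of a state $y_0$ and exponents $e\in\{1,2\}^T$.
It visits the states $y_i:=\gamma_i^{e_i}(y_{i-1})$.
Let $P_m$ be the set of all pairs $(y_0,y_T)$ given by walks.
\end{definition}

In epistemic terms, let agent $a$ have the relation $\alpha\cup\alpha^2$ and agent $b$ the relation $\beta\cup\beta^2$.
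Then $P_m$ is the relation of the higher-order belief operator $(K_aK_b)^{T/2}$.

In a \emph{random walk}, $y_0$ and $e$ are uniform and independent.
The \emph{density} of $Z\subseteq Y_m$ is $|Z|/2^m$.
We need two properties of walks.
The first is that states visited at distant times are almost independent.

\begin{lemma}\label{lem:mix}
There is an integer $c_0\ge1$, independent of $m$, with the following property.
Let $b\ge1$ be an integer and $\eps:=2^{-b}$.
Let $0\le\tau_0<\dots<\tau_r\le T$ be at least $c_0b$ apart, and let $Z_i\subseteq Y_m$ have density $\mu_i$.
Then the probability $p$ that a random walk has $y_{\tau_i}\in Z_i$ for all $i$ satisfies
$p\le\prod_{i=0}^r(\mu_i+\eps)$.
If $r=1$, then also $|p-\mu_0\mu_1|\le\eps\sqrt{\mu_0\mu_1}$.
\end{lemma}
\sketch
After a change of coordinates, $\alpha$ and $\beta$ generate a subgroup of finite index in $\mathrm{SL}_2(\ZZ)$.
Selberg's theorem gives a spectral gap, and the rest is the usual estimate for expander walks~\cite{HLW}.
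The full proof is in the appendix.
\medskip

The second property says that if all states of $A$ are related to all states of $B$, then the walks responsible for this pass through one common point, apart from a few exceptions.

\begin{lemma}\label{lem:core}
There is a set of \emph{good} states of density at least $1-2^{-m/4}$ such that every rectangle $A\times B\subseteq P_m$ has a \emph{core}.
This is a pair $(\tau,x)\in\{0,\ldots,T\}\times Y_m$ such that every walk from a good state of $A$ to a state of $B$ has $y_\tau=x$.
\end{lemma}
\sketch
The group just mentioned is free, and most states are fixed by none of its short nontrivial words.
Around such a state, walks behave as in a tree.
The full proof is in the appendix.

\subsection{Networks of Rectangles}

Consider a program at some moment of its execution.
Every world from which it can get there is related to every world in which it can still end up.
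The following definition keeps only these rectangles and the shape of the program.

\begin{definition}\label{def:network}
A \emph{network} for $R\subseteq P_m$ is a finite undirected graph in which every vertex $z$ carries sets $A_z,B_z$ with $A_z\times B_z\subseteq R$.
It has disjoint sets of \emph{inputs}, where $|A_z|\le1$, and \emph{outputs}, where $|B_z|\le1$.
For every $(y,y')\in R$ there must be a path from an input to an output all of whose rectangles contain $(y,y')$.

An \emph{$(S,d)$-layout} places the vertices on the nodes of a graph $H$ with at most $S$ nodes and treewidth at most $2$, such that:
\begin{enumerate}
\item at most $2^{m-d}$ vertices are placed on each node;
\item adjacent vertices are placed on equal or adjacent nodes;
\item there is a family of pairs $(F,F')$ of vertex sets, called \emph{bundles}, such that every edge joins $F$ to $F'$ for some bundle, every bundle has $\min(|F|,|F'|)\le2^{m/2}$, and the total weight $\sum(|F|+|F'|)$ is at most $4S\cdot2^{m-d}$.
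\end{enumerate}
\end{definition}

A node has room for only a fraction $2^{-d}$ of the states.
We will show that a typical walk must be lucky enough to be held by about $\log T$ nodes at distant times, and that there are few possible choices of these nodes.

\begin{theorem}\label{thm:network}
Let $c:=6000c_0$.
Let $m\ge200$, $k\ge0$ and $d\ge1$ be integers with $c(k+d)\log m\le m$, and let $W\subseteq Y_m$ have density $2^{-k}$.
If a network for $P_m\cap(W\times W)$ has an $(S,d)$-layout with $S\ge1$, then
\[
  S\;\ge\;\Bigl(\frac{m}{c(k+d)\log m}\Bigr)^{d-\log d-10}.
\]
\end{theorem}
\begin{proof}
We may assume that the exponent is positive. Put
\[
  \mu:=2^{-k},\quad b:=\lceil4(k+d)\log m\rceil,\quad \eps:=2^{-b},\quad g:=c_0b,\quad r:=\Bigl\lfloor\log\frac{T}{3g}\Bigr\rfloor .
\]
From $T>m/200$ and $b\le5(k+d)\log m$ we get
\begin{equation}\label{eq:r}
  2^r>\frac{T}{6g}>\frac{m}{c(k+d)\log m}\ge1 .
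\end{equation}
Thus $r\ge1$ and $b\le g\le T\le m/100$, so that $2^{-m/4}\le\eps\le m^{-4(k+d)}\le\mu^2/8$.
If $S>2^{dr}$ we are done by~\eqref{eq:r}.
So assume $S\le2^{dr}$, which implies $S\le m^d$.

Fix a core for each vertex by Lemma~\ref{lem:core}, and call its first component the \emph{time} of the vertex.
We can give time $0$ to all inputs and time $T$ to all outputs.
A walk \emph{meets} a vertex with core $(\tau,x)$ if $y_\tau=x$.

\smallskip\noindent\textbf{Typical walks.}
A walk \emph{jumps} if it meets two adjacent vertices whose times differ by at least $g$.
Take a bundle $(F,F')$.
Let $\nu_\tau$ be the density of the set of all $x$ such that $(\tau,x)$ is the core of a vertex in $F$.
Then $\sum_\tau\nu_\tau\le\nu:=|F|/2^m$.
Define $\nu'_\tau$ and $\nu'$ from $F'$ in the same way.
By Lemma~\ref{lem:mix}, the probability of a jump between $F$ and $F'$ is at most
\[
  \sum_{\tau,\tau'}\Bigl(\nu_\tau\nu'_{\tau'}+\eps\,\frac{\nu_\tau+\nu'_{\tau'}}2\Bigr)
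  \le(\nu+\nu')(2^{-m/2}+\eps m)\le2\eps m(\nu+\nu').
\]
Summing over all bundles, a random walk jumps with probability at most
$2\eps m\cdot4S2^{-d}\le4m^{d+1}\eps\le\mu^2/8$.

Call a walk \emph{typical} if $y_0,y_T\in W$, the state $y_0$ is good, and the walk does not jump.
The first condition has probability at least $\mu^2-\eps\mu\ge\mu^2/2$ by Lemma~\ref{lem:mix}.
Each of the other two fails with probability at most $\mu^2/8$.
Hence a random walk is typical with probability at least $\mu^2/4$.

\smallskip\noindent\textbf{A forest on the nodes.}
A graph of treewidth at most $2$ has a set of at most three nodes whose removal leaves components of at most half the size~\cite{BGHK}.
Put these nodes in a chain, treat the components recursively, and hang the results below the chain.
For $H$ this gives a rooted forest with $h\le3(\log S+1)\le6dr$ levels, in which one of any two nodes adjacent in $H$ is an ancestor of the other.
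It follows that in a connected set of nodes of $H$, a node of least depth is an ancestor of all the others.
We call it the \emph{top} of the set.

\smallskip\noindent\textbf{Checkpoints.}
Fix a typical walk and a path for $(y_0,y_T)$ as in Definition~\ref{def:network}.
The walk meets every vertex of the path, so the times of consecutive vertices differ by less than $g$.
We shrink the path in rounds.
We maintain numbers $a<a'$, initially $0$ and $T$, such that the first vertex of the current path has time less than $a+g$ and the last has time greater than $a'-g$.

As long as $a'-a\ge3g$, the two ends have times more than $g$ apart, so the path has inner vertices.
These are placed on a connected set of nodes.
Pick an inner vertex $z$ placed on the top of this set, and let $\tau$ be its time.
\begin{itemize}
\item If $\tau\le(a+a')/2$, delete the part of the path before $z$.
If moreover $\tau\ge a+g$, call $z$ a \emph{checkpoint} and set $a:=\tau$.
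\item If $\tau>(a+a')/2$, delete the part of the path after $z$.
If moreover $\tau\le a'-g$, call $z$ a checkpoint and set $a':=\tau$.
\end{itemize}
Both cases preserve the invariant and shorten the path, so eventually $a'-a<3g$.
Each checkpoint keeps at least half of the interval $[a,a']$.
Hence there are at least $r$ checkpoints, and we keep the first $r$.

The time of a new checkpoint lies between $a$ and $a'$, at distance at least $g$ from both.
So the times of the checkpoints, together with $0$ and $T$, are pairwise at least $g$ apart.
Since the set of inner vertices only shrinks, the nodes $q_1,\ldots,q_r$ of the checkpoints form a \emph{descending sequence}: each $q_i$ is equal to or an ancestor of $q_{i+1}$.

\smallskip\noindent\textbf{Counting.}
A descending sequence is determined by its last node and its nondecreasing list of depths.
As $h+r\le7dr$, there are at most $S\binom{h+r}{r}\le S(20d)^r$ of them.
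Fix one.
Let $\mu_{i,\tau}$ be the density of the set of all $x$ such that $(\tau,x)$ is the core of a vertex placed on $q_i$.
Then $\sum_\tau\mu_{i,\tau}\le2^{-d}$.
Apply Lemma~\ref{lem:mix} to each possible list of checkpoint times, using the set $W$ at times $0$ and $T$.
The probability that a walk is typical and yields this sequence is then at most
\[
  (\mu+\eps)^2\prod_{i=1}^r\sum_{\tau=0}^T(\mu_{i,\tau}+\eps)
  \le4\mu^2(2^{-d}+m\eps)^r\le4\mu^2\,2^{(1-d)r}.
\]
Therefore $\mu^2/4\le S(20d)^r\cdot4\mu^2\,2^{(1-d)r}$, and so
\[
  S\ge\frac1{16}\Bigl(\frac{2^d}{40d}\Bigr)^r\ge\Bigl(\frac{2^d}{640d}\Bigr)^r\ge(2^r)^{d-\log d-10}.
\]
The theorem now follows from~\eqref{eq:r}.
\end{proof}

\section{Programs without Intersection}\label{sec:plain}

From now on $C:=8c$.
We call integers $n\ge2$ and $k\ge1$ \emph{admissible} if $Ck\log n\le n$, and then we write $N:=n/(Ck\log n)$.

\subsection{Dropping Variables}

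\begin{definition}
For admissible $n$ and $k$, let $m:=n+k$ and let $W$ be the set of the $2^n$ states in $Y_m$ where the $k$ most significant digits of $v$ are zero.
We define $R_{n,k}:=P_m\cap(W\times W)$.
\end{definition}

Thus $R_{n,k}$ is what remains of $P_m$ after the public announcement that $k$ variables are false.
We begin with the lower bound.

\begin{lemma}\label{lem:lower}
For admissible $n,k$ and $1\le d\le k$ we have $\size_{n+k-d}(R_{n,k})\ge N^{d-\log d-11}$.
\end{lemma}
\begin{proof}
We may assume that the exponent is positive.
Let $\pi$ be a liberal program of size $L$ over $m-d$ variables that represents $R_{n,k}$ via $\iota$.

We first turn $\pi$ into an automaton.
Start with one edge labelled $\pi$ from an entry node to an exit node, and expand labels until all are atoms.
An edge labelled with a union becomes two parallel edges.
An edge labelled with a composition is subdivided.
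An edge from $q$ to $q'$ labelled $\rho^*$ is replaced by new nodes $o,o'$, an edge $o\to o'$ labelled $\rho$, and edges $q\to o$, $o'\to o$ and $o\to q'$ labelled with the identity.
The result has at most $S:=2L$ nodes and at most $3L$ edges.
No edge enters the entry or leaves the exit.
Each new node is attached to one node or to the two ends of an existing edge, so the underlying graph $H$ has treewidth at most $2$.

The vertices of our network are the pairs $(q,s)$ of a node and a state, and we place $(q,s)$ on $q$.
There is a step from $(q,s)$ to $(q',s')$ if some edge $q\to q'$ has a label containing $(s,s')$.
Let $A_z$ be the set of all $w\in W$ such that $z$ can be reached from $(\mathrm{entry},\iota(w))$.
Let $B_z$ be the set of all $w'\in W$ such that $(\mathrm{exit},\iota(w'))$ can be reached from $z$.
The inputs are the vertices on the entry, the outputs are those on the exit, and the edges are the steps without their direction.
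Since $\pi$ represents $R_{n,k}$, this is a network for $R_{n,k}$.
It has at most $3L\cdot2^{m-d}$ edges.
With one bundle for each edge, we obtain an $(S,d)$-layout.

Finally, $k+d\le2k$ and $\log m\le2\log n$ give $m/(c(k+d)\log m)\ge2N\ge2$.
By Theorem~\ref{thm:network} we have $2L\ge(2N)^{d-\log d-10}\ge2N^{d-\log d-11}$.
\end{proof}

For the upper bound we enumerate the values of the missing variables in the middle of the walk and recurse on both halves, as in~\cite{Savitch,AC}.

\begin{lemma}\label{lem:upper}
For admissible $n,k$ and $0\le d\le k$ we have $\len_{n+k-d}(R_{n,k})=O(n^{d+3})$.
This is achieved by the encoding that omits $d$ of the $k$ variables that are false on $W$.
\end{lemma}
\begin{proof}
Each of $\alpha,\alpha^2,\beta,\beta^2$ adds to one coordinate a number whose digits are constants or digits of the other coordinate.
We perform the addition from the most significant digit downwards.
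Digit $i$ must be flipped iff a formula $\varphi_i$ holds, namely the exclusive or of the $i$-th digit of the summand and the carry into position $i$.
This formula has length $O(m)$ and mentions only variables that have not been rewritten yet.
Hence each of the four maps has a plain program of length $O(m^2)$.

Let $D$ be the set of omitted variables.
For an interval $I$ of steps and $\sigma,\sigma'\subseteq D$, we define a program $\pi_I^{\sigma\sigma'}$ without $D$ that relates $s$ to $s'$ iff the steps in $I$ can lead from $s\cup\sigma$ to $s'\cup\sigma'$.
For a single addition, substitute the values $\sigma$ into each $\varphi_i$.
Replace the update of a digit in $D$ by $\varphi_i?$ if $\sigma$ and $\sigma'$ differ on that digit, and by $\lnot\varphi_i?$ otherwise.
If they differ on the unchanged coordinate, use $\bot?$ instead of the whole program.
A single step is the union of two such programs.
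For an interval $I$ with halves $I_1$ and $I_2$, let
\[
  \pi_I^{\sigma\sigma'}:=\bigcup_{\sigma''\subseteq D}\bigl(\pi_{I_1}^{\sigma\sigma''};\pi_{I_2}^{\sigma''\sigma'}\bigr).
\]
The program for all $T$ steps and $\sigma=\sigma'=\varnothing$ represents $R_{n,k}$.
Its length is $O(m^2)\cdot(2^{d+1})^{\log T}=O(m^2T^{d+1})$, where $m\le2n$ and $T\le n$.
\end{proof}

The two lemmas give our main result.

\begin{theorem}\label{thm:main}
For admissible $n,k$ we have $\len_{n+k}(R_{n,k})=O(n^3)$, and for $1\le d\le k$,
\[
  \Bigl(\frac{n}{Ck\log n}\Bigr)^{d-\log d-11}
  \le\ \size_{n+k-d}(R_{n,k})\ \le\ \len_{n+k-d}(R_{n,k})\ =\ O(n^{d+3}).
\]
In particular, if $k=n^{o(1)}$ and $d\to\infty$, then both quantities are $n^{(1\pm o(1))d}$.
\end{theorem}

For $k=n^{o(1)}$ the length is therefore polynomial exactly when the number of missing variables is bounded.
No plain program behaves much worse than this one.
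By \emph{dropping} a set $D$ of variables from a program we mean finding a program without them that defines the same relation on the states where all of $D$ is false.

\begin{theorem}\label{thm:worst}
Any $d\ge1$ variables can be dropped from a plain program of length $L\ge2$, resulting in a plain program of length $L^{O(d)}$.
For large $L$ and $32\le d\le L^{1/6}$, some plain program of length at most $L$ requires size $L^{\Omega(d)}$, even if the result may be liberal.
\end{theorem}
\sketch
For the upper bound, balance the program as in~\cite{Brent} and then split every composition as in Lemma~\ref{lem:upper}.
The lower bound is Theorem~\ref{thm:main} with $k=d$.
See the appendix for details.

\subsection{Translating Flowcharts to Programs}

\begin{definition}
A \emph{flowchart} over $V$ is a directed acyclic graph with an entry and an exit, in which every edge is labelled with an assignment, a test of a literal, or $\top?$.
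It denotes the union, over all paths from the entry to the exit, of the composition of the labels.
\end{definition}

A flowchart can keep a few bits in its control flow.
A regular program can do so only at a high cost.

\begin{corollary}\label{cor:flow}
For large $n$ there is a flowchart over $n$ variables with $O(n^4)$ edges such that every liberal program representing its relation has size $n^{\Omega(\log n)}$, provided it uses at most $n+\frac12\log n$ variables.
\end{corollary}
\begin{proof}
Let $k:=\lceil\log n\rceil$ and take the program of length $O(n^3)$ for $R_{n,k}$ from Lemma~\ref{lem:upper} with $d=0$.
In its tests, push negations to the variables and replace $\land$ by composition and $\lor$ by union.
Form the automaton as in Lemma~\ref{lem:lower} and delete edges labelled $\bot?$.
This gives a flowchart with $O(n^3)$ edges.
Now make a copy of each node for each of the $2^k\le2n$ valuations of the $k$ additional variables.
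Assignments to these variables, and successful tests of them, become edges labelled $\top?$ between the appropriate copies.
All other edges are copied.
With the all-false copies of the entry and the exit, this is a flowchart over $n$ variables for $R_{n,k}$.
Apply Theorem~\ref{thm:main} with $d\ge\frac12\log n$.
\end{proof}

The bound is optimal up to the constant in the exponent.
Splitting paths at their midpoints turns any flowchart with $E$ edges into a plain program of length $E^{O(\log E)}$; see~\cite{GJ}.

\section{Programs with Intersection}\label{sec:cap}

Intersection lets a program compare its final state with its initial state.
For variables $p,p'$ in the vocabulary $V$, the program
\[
  \eq(p,p'):=(p?;\change(V);p'?)\cup(\lnot p?;\change(V);\lnot p'?)
\]
has length $O(|V|)$ and relates $s$ to $s'$ iff $p$ has the same value in $s$ as $p'$ has in $s'$.
In effect the program now has two states to compute with.

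\subsection{Single Relations}

This is enough to defeat Corollary~\ref{cor:flow}.

\begin{theorem}\label{thm:goto}
Every flowchart with $E\ge1$ edges over $n\ge1$ variables is equivalent to a mental program with intersection, over the same variables, of length $O(nE^2)$.
\end{theorem}
\sketch
We run the flowchart backwards on the initial state and keep the current node in a few variables of the final state.
A union enumerates the true values of these variables.
See the appendix for the construction.
\medskip

In particular, $R_{n,k}$ has a polynomial program with intersection over $n$ variables when $k=\lceil\log n\rceil$, so Theorem~\ref{thm:main} has to exclude intersection.
Nor does that theorem support~\cite[Conjecture~4.7]{BGGW}.
A BDD in the interleaved order used there becomes a flowchart once its primed nodes are read as assignments and skipped primed variables are assigned freely.
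So its translation is polynomial in the number of nodes and variables.

Choosing another relation runs into a different obstacle.
A Boolean formula about a pair of states, in negation normal form, becomes a program if we read $\land$ as $\cap$, read $\lor$ as $\cup$, and replace a literal $l$ by $l?;\change(V)$ or by $\change(V);l?$, depending on the state it speaks about.
Any superpolynomial lower bound for a single relation would thus apply to Boolean formulas too.
For operations on relations this obstacle disappears.

\subsection{Operations on Relations}

\begin{definition}
Let $V\subseteq U$.
A \emph{scheme} is a mental program over $U$ with an additional atom $\mathsf{X}$ of length $1$.
Given a relation $X$ on the states over $V$, this atom relates $s$ to $s'$ iff $(s\cap V,s'\cap V)\in X$ and $s\setminus V=s'\setminus V$.
The scheme \emph{defines} an operation $\Phi$ if for every $X$ its restriction to the states over $V$ is $\Phi(X)$.
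The variables in $U\setminus V$ are \emph{auxiliary}.
\end{definition}

Let $n,k$ be admissible and $|V|=n$.
In this subsection $m:=2(n+k)$.
Reading states as numbers, a pair of states over $V$ is an element of
$W:=\{(u,v)\in Y_m\mid0\le u,v<2^n\}$.
A relation is thus a subset of $W$, and we can move it along the walks:
\[
  \Phi_{n,k}(X):=\{y'\in W\mid(y,y')\in P_m\text{ for some }y\in X\}.
\]

\begin{lemma}\label{lem:schemeupper}
The operation $\Phi_{n,k}$ is defined by a scheme of length $O(n^3)$ with $k+3$ auxiliary variables.
\end{lemma}
\sketch
We perform the additions digit by digit, using $\eq$ to copy digits between the two states.
The details are in the appendix.

\begin{theorem}\label{thm:scheme}
Let $n,k$ be admissible and $1\le d\le k$.
Every scheme with $k-d$ auxiliary variables that defines $\Phi_{n,k}$ has length at least
\[
  \Bigl(\frac{n}{Ck\log n}\Bigr)^{2d-\log d-12}.
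\]
This remains true if schemes may also use Kleene star, converse, and arbitrary fixed relations as atoms, each at cost $1$.
\end{theorem}
\begin{proof}
We may assume that the exponent is positive.
Let $\pi$ be such a scheme of length $L$, and let $R:=P_m\cap(W\times W)$.
We build a network for $R$ from the game of Karchmer and Wigderson~\cite{KW}.

There is a vertex $z=(\rho,s,s')$ for every occurrence $\rho$ of a subprogram and all $s,s'\subseteq U$.
We say that $z$ \emph{holds} for $X$ if $\rho$ then relates $s$ to $s'$.
This is monotone in $X$.
For $y'\in W$ put $X_{y'}:=\{y\in W\mid(y,y')\notin R\}$, and define
\[
  A_z:=\{y\in W\mid z\text{ holds for }\{y\}\},\qquad
  B_z:=\{y'\in W\mid z\text{ fails for }X_{y'}\}.
\]
If $(y,y')\notin R$ then $\{y\}\subseteq X_{y'}$, so monotonicity gives $A_z\times B_z\subseteq R$.
The inputs are the vertices belonging to occurrences of $\mathsf X$, and these have $|A_z|\le1$.
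For each $y'=(s,s')\in W$ we add an output with the rectangle $\{y\mid(y,y')\in R\}\times\{y'\}$ and join it to $(\pi,s,s')$.
The other edges join $(\rho,s,s')$ to the following vertices, where $s''$ ranges over all states:
\[
\begin{array}{ll}
  (\rho_1,s,s')\text{ and }(\rho_2,s,s') & \text{if }\rho=\rho_1\cup\rho_2\text{ or }\rho=\rho_1\cap\rho_2,\\
  (\rho_1,s',s) & \text{if }\rho=\rho_1^{-1},\\
  (\rho_1,s,s'')\text{ and }(\rho_2,s'',s') & \text{if }\rho=\rho_1;\rho_2,\\
  (\rho,s,s'')\text{ and }(\rho_1,s'',s') & \text{if }\rho=\rho_1^*.
\end{array}
\]

Let $(y,y')\in R$, and call a vertex \emph{critical} if its rectangle contains $(y,y')$.
The output for $y'$ and its neighbour are critical because $\pi$ defines $\Phi_{n,k}$.
We claim that from a critical vertex of a compound subprogram we can reach a critical vertex of a child, passing only through critical vertices.
For union, intersection and converse this is immediate.
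For a composition, take an intermediate state $s''$ that works for $\{y\}$.
One of the two factors must fail for $X_{y'}$.
For $(\rho_1^*,s,s')$, take a $\rho_1$-path $s=s_0,\ldots,s_l=s'$ for $\{y\}$, and let $i$ be least such that $(\rho_1^*,s,s_i)$ fails for $X_{y'}$.
Then $i\ge1$, and both $(\rho_1^*,s,s_i)$ and $(\rho_1,s_{i-1},s_i)$ are critical.
This proves the claim.
An atom other than $\mathsf X$ has no critical vertex, so the descent ends at an input.
Hence we have a network for $R$.

Let $H$ be the syntax tree of $\pi$, with one more node above the root for the outputs.
It has at most $S:=2L$ nodes, and each receives at most $4^{|U|}=2^{m-2d}$ vertices.
The edges along one edge of $H$, or within the node of one star, form a matching, or join vertices with the same first state, or join vertices with the same second state.
In each case they are covered by bundles with sides of size at most $2^{|U|}\le2^{m/2}$ and total weight at most $2\cdot2^{m-2d}$.
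There are at most $2S$ such groups of edges, so we have an $(S,2d)$-layout.

The set $W$ has density $2^{-2k}$, and $2n\le m\le4n$ gives $m/(c(2k+2d)\log m)\ge2N\ge2$.
Theorem~\ref{thm:network}, with $2k$ and $2d$ in place of $k$ and $d$, yields
$2L\ge(2N)^{2d-\log d-11}\ge2N^{2d-\log d-12}$.
\end{proof}

For $k=\lceil\log n\rceil$ we obtain an operation that has cubic length with $k+3$ auxiliary variables and needs length $n^{(2-o(1))\log n}$ without them.
The last row of Table~\ref{tab:overview} follows by dropping all $k+3$ auxiliary variables, with $n$ of order $L^{1/3}$.

\section{Conclusions and Future Work}\label{sec:conclusion}

A variable that carries no information about the worlds can still be valuable to a mental program.
For programs without intersection we found a relation on $2^n$ worlds for which such variables are worth a factor of about $n$ each, under every encoding.
With intersection we proved a similar lower bound for an operation on relations.
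An implementation based on BDDs can always discard the variables that an announcement has settled.
For one based on plain programs this can cause a superpolynomial blow-up.
Our constants are large, so we make no claim about the size at which the effect becomes visible.

Several questions remain.
We have no matching upper bound for schemes with fewer variables, and no lower bound for single relations when intersection is allowed.
Our method also says nothing about equivalence relations.
Each of these is a function followed by its converse, and hence a liberal program of size $2$.
A trade-off for S5 would therefore have to exploit the weakness of the atoms.

\appendix
\section{Proofs}

Let $\Gamma$ be the group generated by
$\mathbf a=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$\mathbf b=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$.
For real functions on a finite set, $\langle f,f'\rangle$ is the average of $ff'$, and $\|\cdot\|$ is the corresponding norm.
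We use two published facts.
\begin{enumerate}
\item[(F1)] The group $\Gamma$ is free on $\mathbf a,\mathbf b$ and has finite index in $\mathrm{SL}_2(\ZZ)$~\cite{Sanov}.
\item[(F2)] There is $\kappa\in(0,1]$ with the following property.
Suppose that $\Gamma$ acts transitively on a finite set, and that for some $q\ge1$ all its elements congruent to the identity modulo $q$ act trivially.
Then every function $f$ of mean zero satisfies
$\max(\|f\circ\mathbf a-f\|,\|f\circ\mathbf b-f\|)\ge\kappa\|f\|$.
This is property $(\tau)$ for congruence subgroups, a consequence of Selberg's theorem~\cite{Selberg}; see~\cite[Sections~4.3 and~4.4]{Lubotzky}.
\end{enumerate}

On column vectors $(4u+1,2v)$ with $u,v\in\ZZ$, the matrices $\mathbf a$ and $\mathbf b$ change $(u,v)$ according to the formulas for $\alpha$ and $\beta$.
So $\Gamma$ acts on pairs $(u,v)$ by affine maps with integer coefficients, and the linear part of each element is conjugate to it by $\mathrm{diag}(4,2)$.
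This action descends to $Y_m$, where matrices congruent to the identity modulo $2^{m+2}$ act trivially.
It is transitive on $Y_m$: powers of $\beta$ change $v$ arbitrarily because $4u+1$ is odd, and powers of $\alpha$ change $u$ arbitrarily once $v=1$.
Hence (F2) applies.
We also write $\gamma_i$ for the corresponding generator of $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $U_if:=f\circ\gamma_i$ and $Q_i:=(I+U_i)/2$.
The transition operator of step $i$ is $M_i=U_iQ_i=Q_iU_i$.
All these operators have norm at most $1$, fix constants, and preserve the functions of mean zero.
The parallelogram law gives
\[
  \|Q_if\|^2=\|f\|^2-\tfrac14\|U_if-f\|^2 .
\]
Let $f$ have mean zero and norm $1$, and put $f':=Q_{i+1}f$.
If $\|U_{i+1}f-f\|\ge\kappa/2$, then $\|f'\|^2\le1-\kappa^2/16$.
Otherwise $\|f'-f\|<\kappa/4$, and $\|U_if-f\|\ge\kappa$ by (F2).
Then $\|U_if'-f'\|\ge\kappa/2$.
In both cases $\|Q_if'\|\le\lambda:=\sqrt{1-\kappa^2/16}$.
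So $M_iM_{i+1}=U_iQ_iQ_{i+1}U_{i+1}$ has norm at most $\lambda<1$ on functions of mean zero.
Choose an even $c_0$ with $\lambda^{c_0/2}\le1/2$.

Let $N_i$ be the transition operator from time $\tau_{i-1}$ to time $\tau_i$, and let $J$ be the projection onto constants.
By the choice of $c_0$ we have $\|N_i-J\|\le\eps$.
Let $\Pi_i$ be multiplication by the indicator function $1_{Z_i}$.
Since $y_{\tau_0}$ is uniform,
\[
  p=\bigl\langle1_{Z_0},(\Pi_0N_1\Pi_1)\cdots(\Pi_{r-1}N_r\Pi_r)1_{Z_r}\bigr\rangle .
\]
We have $\|1_{Z_i}\|=\sqrt{\mu_i}$ and
\[
  \|\Pi_{i-1}N_i\Pi_i\|\le\sqrt{\mu_{i-1}\mu_i}+\eps\le\sqrt{(\mu_{i-1}+\eps)(\mu_i+\eps)} .
\]
Multiplying these bounds gives the first claim.
For $r=1$ we have $p-\mu_0\mu_1=\langle1_{Z_0},(N_1-J)1_{Z_1}\rangle$, which gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
For $e\in\{1,2\}^T$ let $g_e:=\gamma_T^{e_T}\cdots\gamma_1^{e_1}\in\Gamma$.
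Call a state \emph{good} if it is not fixed by any element $g_{e'}^{-1}g_{f'}g_f^{-1}g_e\ne1$ with $e,e',f,f'\in\{1,2\}^T$.

\smallskip\noindent\textbf{Most states are good.}
There are at most $2^{4T}$ such elements.
The linear part $\Lambda$ of each is a product of $4T$ matrices whose absolute row sums are at most $9$, and $\Lambda\ne I$.
So $\Lambda-I$ has an entry $j$ with $0<|j|\le2\cdot9^{4T}$.
Let $\ell:=\lfloor m/2\rfloor$.
A fixed point satisfies an affine congruence modulo $2^\ell$ in which one coordinate has coefficient $j$.
For each value of the other coordinate there are at most $|j|$ solutions modulo $2^\ell$.
The states that are not good therefore have density at most
$2\cdot18^{4T}2^{-\ell}\le2^{17T+1-\ell}\le2^{-m/4}$.

\smallskip\noindent\textbf{Normal forms.}
If $e\ne f$ and $\tau$ is the last position where they differ, then
\begin{equation}\label{eq:nf}
  g_f^{-1}g_e=\gamma_1^{-f_1}\cdots\gamma_{\tau-1}^{-f_{\tau-1}}\;\gamma_\tau^{e_\tau-f_\tau}\;\gamma_{\tau-1}^{e_{\tau-1}}\cdots\gamma_1^{e_1}.
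\end{equation}
The generators alternate and no exponent is zero.
By (F1), this element is not $1$, and it determines $\tau$ and all the exponents.
It also determines $e_\tau$, which is $2$ if the middle exponent is $1$, and $1$ if it is $-1$.
In particular, there is at most one walk from a good state to any given state.

\smallskip\noindent\textbf{The core.}
Let $A\times B\subseteq P_m$.
If $A$ has no good state or $B$ is empty, any pair is a core.
Otherwise fix a good $y\in A$, a state $w\in B$, and $e$ with $g_ey=w$.
For each state of $A$ choose a walk to $w$.
Let $\tau$ be the last position at which the exponents of one of these walks differ from $e$, or $0$ if there is none.
Let $x$ be the state at time $\tau$ on the walk $(y,e)$.
The chosen walks agree with $e$ after position $\tau$ and end in $w$.
Since the steps are permutations, they are all in $x$ at time $\tau$.

Now let $w'\in B$ and choose $e'$ with $g_{e'}y=w'$.
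We claim that the walk $(y,e')$ is in $x$ at time $\tau$.
For $\tau=0$ this is clear.
Otherwise let $(y^*,f)$ be a chosen walk with $f_\tau\ne e_\tau$.
Since $(y^*,w')\in P_m$, there is $f'$ with $g_{f'}y^*=w'$.
Then $g_f^{-1}g_e$ and $g_{f'}^{-1}g_{e'}$ both map $y$ to $y^*$.
They are equal because $y$ is good.
By~\eqref{eq:nf}, $e$ and $e'$ agree in the first $\tau$ positions, which proves the claim.

Thus every state of $A$ can reach $x$ at time $\tau$, and from there every state of $B$ can be reached at time $T$.
So every pair in $A\times B$ is joined by a walk with $y_\tau=x$.
If its first state is good, this is the only walk joining the pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Call assignments and tests \emph{leaves}.
A plain program $\pi$ with $l\ge6$ leaves has a subprogram $\rho$ with between $l/3$ and $2l/3$ leaves.
Composition distributes over union, so $\pi$ is equivalent to $(\pi_1;\rho;\pi_2)\cup\pi_3$.
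Here $\pi_1$ and $\pi_2$ compose, in their order of execution, the left and right factors met on the way from the root to $\rho$, with $\top?$ for an empty composition.
The program $\pi_3$ is $\pi$ with this occurrence of $\rho$ replaced by $\bot?$.
All four parts have at most $2l/3+1$ leaves.
By recursion we obtain an equivalent program of depth $O(\log L)$ whose leaves have length at most $L$.

For each subprogram $\rho$ of it and $\sigma,\sigma'\subseteq D$, we define a program $\rho^{\sigma\sigma'}$ without $D$ that relates $s$ to $s'$ iff $\rho$ relates $s\cup\sigma$ to $s'\cup\sigma'$.
A leaf becomes the same assignment, a test with the values $\sigma$ substituted, $\top?$, or $\bot?$.
Unions are translated componentwise, and
$(\rho_1;\rho_2)^{\sigma\sigma'}:=\bigcup_{\sigma''}(\rho_1^{\sigma\sigma''};\rho_2^{\sigma''\sigma'})$.
Each level multiplies the length by at most $2^{d+1}$.
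For $\sigma=\sigma'=\varnothing$ we get the required program, of length $L\cdot2^{O(d\log L)}=L^{O(d)}$.

For the lower bound take $k:=d$ and $n=\Theta(L^{1/3})$ such that the program over $n+k$ variables from Lemma~\ref{lem:upper} has length at most $L$.
Then $k=O(\sqrt n)$, so for large $L$ the pair $n,k$ is admissible and $N\ge n^{1/3}$.
For $d\ge32$ we have $d-\log d-11\ge d/2$.
By Lemma~\ref{lem:lower}, dropping the $k$ variables requires size at least $n^{d/6}=L^{\Omega(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goto}]
If there is no path from the entry to the exit, take $\bot?$.
Otherwise we may assume that every node lies on such a path, so there are at most $E+1$ nodes.
Let $j:=\lceil\log(E+1)\rceil$.
If $n\le j$, listing all related pairs as in~\cite[Lemma~3.5]{BGGW} gives length $O(n4^n)=O(nE^2)$.
Otherwise choose a set $Q$ of $j+1$ variables.
We use $j$ of them as a register $\mathsf{pc}$ that names a node, and call the last one $z$.
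Number the edges so that along every path the numbers decrease.

Fix $\sigma\subseteq Q$.
We construct programs $\pi_i$ such that $\pi_i$ relates $s$ to $s'$ iff the following holds: $\mathsf{pc}$ in $s'$ names a node from which some path to the exit, using only edges numbered at most $i$, leads from the state $s$ to the state $(s'\setminus Q)\cup\sigma$.
The program $\pi_0$ tests that $Q$ has the values $\sigma$, sets $\mathsf{pc}$ to the exit, and runs $\change(\{z\})$.

Suppose that edge $i+1$ goes from $q$ to $q'$ and that its label concerns the variable $p$, chosen arbitrarily if the label is $\top?$.
Let $\mathsf{back}$ test that $\mathsf{pc}$ is $q'$, set $\mathsf{pc}$ to $q$, and run the converse of the label on $z$ in place of $p$.
A test is its own converse, the converse of $z\leftarrow\top$ is $z?;\change(\{z\})$, and similarly for $z\leftarrow\bot$.
Put
\[
  \pi_{i+1}:=\Bigl(\bigl(\change(\{p\});(\pi_i\cap\eq(p,z));(\top?\cup\mathsf{back})\bigr)\cap\eq(p,z)\Bigr);\change(\{z\}).
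\]
Started in $s$, this program guesses a state $s_1$ that differs from $s$ at most in $p$.
It runs $\pi_i$ from $s_1$, and the inner intersection makes $z$ hold the value of $p$ in $s_1$.
If it then chooses $\top?$, the outer intersection forces $s_1=s$, which gives exactly the pairs of $\pi_i$.
If it chooses $\mathsf{back}$, the outer intersection says that the label of edge $i+1$ leads from $s$ to $s_1$.
This gives exactly the pairs coming from paths that begin with edge $i+1$.
By the numbering, these are all the new paths.

After the last edge we test that $\mathsf{pc}$ is the entry and set $Q$ to $\sigma$.
The result has length $O(nE)$ and defines the pairs $(s,s')$ of the flowchart with $s'\cap Q=\sigma$.
Take the union over all $2^{j+1}=O(E)$ choices of $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schemeupper}]
We use $k$ auxiliary variables as the most significant digits of a number.
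The other three are flags: a digit $z$, a carry $z_1$, and a switch $z_2$.
We construct schemes $\pi_i$ that relate $s$ to $s'$ iff the flags are false in both states and the pair of numbers $(u,v)$ given by $s$ and $s'$ can be reached from an element of $X$ by the first $i$ steps of a walk.
The scheme $\pi_0$ tests that all auxiliary variables are false and then runs $\mathsf X$.

Two constructions change the second state of every pair of a scheme $\pi$ and leave the first state alone.
The scheme $(\pi;\change(\{z\}))\cap\eq(p,z)$, with $\eq$ taken over $U$, copies the variable $p$ of the first state into the flag $z$ of the second.
This adds $O(n)$ to the length.
The scheme $\pi;\rho$ applies a plain program $\rho$ to the second state.
If $\rho$ involves a bounded number of variables, it can be chosen of bounded length.

For an even step we must add $4u+1$ to $v$ once or twice.
One addition goes through the digits of $v$, starting with the least significant.
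It puts the corresponding digit of $4u+1$ into $z$, by a copy or by an assignment.
It then adds $z\land z_2$ and the carry $z_1$ to the current digit and updates the carry.
At the end it clears all flags.
We perform this addition first after $z_2\leftarrow\top$, and then again after $\change(\{z_2\})$.

An odd step adds $v$ to $u$ once or twice.
It is symmetric, using $(\change(\{z\});\pi)\cap\eq(z,p)$ and $\rho^{-1};\pi$.
Here $\rho^{-1}$ is again expressible by a plain program of bounded length.

Each step adds $O(n^2)$ to the length, and $T\le n$.
So $\pi_T$ has length $O(n^3)$, and its restriction to the states over $V$ is $\Phi_{n,k}(X)$.
\end{proof}

\end{document}
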